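# One Cut per Follower Response: A Reformulation of Bounded Bilevel Problems with Integer Linking Variables and a Near-Cubic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dantzig–Wolfe reformulation of mixed-integer linear bilevel problems by Lefebvre and Schmidt, a generated constraint acts on a single leader decision. For interdiction problems, one constraint per follower response suffices. We ask what the latter property costs for general linking constraints. Consider a bounded problem with integer linking variables and $m$ linking constraints, whose activities and scaled follower objective values have $L$ bits. We give an exact mixed-integer linear reformulation with $O(m^3L^5)$ additional variables in which each response contributes one covering inequality. This inequality removes exactly the points on which the response improves. The exponent of $m$ is optimal: on an explicit family of instances, every formulation with this property and $\beta$-bit coefficients has at least $m^3/\operatorname{polylog}(m\beta)$ variables, once the activities range over sufficiently many (polynomially many in $m\beta$) values. We also prove bounds of order $m^3/\varepsilon^2$, under analogous restrictions, on the number of multipliers of a follower-independent Dantzig–Wolfe scheme with relative duality gap $\varepsilon$.

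## 1. Introduction

In a bilevel problem, a leader optimizes subject to the condition that a follower reacts optimally. Most exact methods first turn this condition into constraints that a single-level solver can handle. Duality does this for a linear follower. If the follower has integer variables, exponentially many constraints must be expected, and it matters how much each of them achieves.

Lefebvre and Schmidt (2025) obtain such constraints from a Dantzig–Wolfe reformulation, in two versions. The general version (their Theorem 2) convexifies the follower's problem jointly with a copy of the binary leader variables. Its columns are pairs $(\hat x,\hat y)$, and such a column says nothing about leader decisions other than $\hat x$; see Section 3. The version for interdiction problems (their Theorem 7) needs no copy. Its columns are follower responses $\hat y$, and each acts at every leader decision for which it is feasible. This raises the question that we study:

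*Can one linear constraint per response do the same for general linking constraints, and how many variables does that take?*

To our knowledge, existing methods give up part of this property. Interdiction cuts (Israeli and Wood 2002; Fischetti et al. 2019) need special linking constraints. The methods of Zeng and An (2014) and Lozano and Smith (2017) use each response in full, but add new variables for it. Intersection cuts (Fischetti et al. 2017), the inequalities treated by Tahernejad and Ralphs (2025), and the flow-based cuts of Vásquez et al. (2026) stay in the original space. There, a single response can require exponentially many inequalities. Angulo and Dey (2026) study how many nonlinear encodings close the gap of a Dantzig–Wolfe relaxation, but for equations between copies of variables.

Our contributions concern bounded problems with integer linking variables and $m$ linking constraints, each ranging over at most $K=2^L$ values.

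(i) We give an exact reformulation with one 0/1 covering inequality per response and $O(m^3L^5)$ additional variables, where $L$ also covers the scaled follower objective (Theorem 1). Separating an integer point amounts to solving the follower's problem.

(ii) We count the multipliers of Dantzig–Wolfe schemes that work for all followers and have one column per response. A zero duality gap requires exactly $m(K-1)$ of them. For a relative gap $\varepsilon\le1/3$, the number is $m^3/\varepsilon^2$ up to factors polynomial in $L$, provided that $K$ is large compared to $m$, $1/\varepsilon$, and the logarithm of the largest penalty (Theorem 2).

(iii) On an explicit family, every formulation with one inequality per response and $\beta$-bit coefficients has $m^3/\operatorname{polylog}(m\beta)$ variables if $K\ge\operatorname{poly}(m\beta)$ (Theorem 3). No Lagrangian form and no minimum violation are assumed.

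With exponentially long coefficients, $O(mL)$ variables suffice. Thus (iii) cannot follow from rank arguments that ignore precision, such as that of Forster (2002).

The construction in (i) uses standard fingerprints modulo primes (Kushilevitz and Nisan 1997), in the spirit of the removal of large weights by Goldmann et al. (1992). The lower bounds are the main technical part. Their closest relatives are the approximate-rank bounds for one identity or greater-than matrix by Alon (2009) and Alon et al. (2013). We borrow the logarithmic $K$-convexity argument (Pisier 1989), the link between low rank and low degree (Razborov 2003), and a reweighting of Cohen et al. (2015). Passing from sign representations of disjunctions to one-sided approximations has a precedent for polynomials in Sherstov (2018).

Section 2 fixes the setting and Section 3 compares the two known reformulations. Section 4 contains the new one. Section 5 proves a rank bound, which we apply in Sections 6 and 7.

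## 2. Problem Statement

We study the optimistic bilevel problem
$$\min_{x\in X,\,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in\operatorname*{arg\,min}_{y'\in Y}\{f^\top y'\colon Cx+Dy'\ge b\}.\tag{1}$$
The $m\ge1$ rows of $Cx+Dy\ge b$ are the linking constraints. All other follower constraints are part of $Y$.

**Assumption 1.** All data are integer. The sets $X$ and $Y$ are mixed-integer linear sets with finite bounds on all variables. Every leader variable with a nonzero column in $C$ is integer.

Let the integer $Q\ge1$ bound all subdeterminants of the follower's constraint matrix restricted to its continuous columns. We take $Q=1$ if there are no such columns and use Hadamard's bound otherwise. A *response* is a point $y\in Y$ for which $f^\top y$ is a fraction with denominator at most $Q$. Every optimal solution of the follower is a response, as one sees by fixing its integer part and passing to an optimal vertex.

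Let $\mathcal H$ consist of all $(x,y)$ such that $x\in X$, $y$ is a response, $Ax+By\ge a$, and $Cx+Dy\ge b$. A response $\hat y$ *refutes* $(x,y)$ if $Cx+D\hat y\ge b$ and $f^\top\hat y<f^\top y$. The feasible points of (1) are the points of $\mathcal H$ that no response refutes.

**Definition 1.** A *one-cut formulation* consists of a mixed-integer linear *base system* in variables $(x,y,z)$ and one linear inequality, its *cut*, for each response. For every set $\mathcal Y$ of responses, the base system with the cuts of $\mathcal Y$ must project onto the set of points of $\mathcal H$ that no element of $\mathcal Y$ refutes.

Write $[K]=\{0,\dots,K-1\}$. For $j=1,\dots,m$, put
$$s_j(\hat y)=\lceil-(D\hat y)_j\rceil+o_j,\qquad t_j(x)=(Cx-b)_j+o_j,$$
and let
$$s_0(\hat y)=\lfloor Q^2f^\top\hat y\rfloor+1+o_0,\qquad t_0(y)=\lfloor Q^2f^\top y\rfloor+o_0.$$
From the variable bounds, we choose integers $o_j$ and $K=2^L\ge\max\{2,Q\}$ so that all these values lie in $[K]$. Then $L$ is polynomial in the input size. Distinct objective values of responses differ by at least $Q^{-2}$. Hence,
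$$\hat y\text{ refutes }(x,y)\in\mathcal H\iff s_j\le t_j\ \text{ for } j=0,\dots,m.\tag{2}$$

## 3. Lifted Columns and Interdiction Cuts

In this section, $X$ consists of binary vectors. Let $Z=\{(x,y)\in X\times Y\colon Cx+Dy\ge b\}$, let $\ell\le f^\top y\le u$ on $Z$, and put $M=u-\ell$. Given columns $\mathcal Z\subseteq Z$, the linearized model of Lefebvre and Schmidt (2025) imposes
$$f^\top y\le\pi+\lambda^\top x,\qquad\|\lambda\|_\infty\le M,\qquad\pi+\lambda^\top\hat x\le f^\top\hat y\quad\text{for }(\hat x,\hat y)\in\mathcal Z.\tag{3}$$
Like the optimality cuts of Laporte and Louveaux (1993), these constraints treat one binary vector at a time.

**Proposition 1.** *If $(x,y)\in Z$ and no column in $\mathcal Z$ has $\hat x=x$, then (3) has a solution $(\pi,\lambda)$.*

*Proof.* Take $\lambda=M(2x-1)$ and $\pi=u-\lambda^\top x$. Then $\pi+\lambda^\top\hat x=u-M\|x-\hat x\|_1\le\ell$ for every column. □

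Now let the follower be binary, with linking constraints $x+y\le1$. Fixing $\lambda=Mx$ in the unlifted reformulation gives the cuts $f^\top y\le f^\top\hat y+Mx^\top\hat y$. For $M$ at least the range of $f^\top y$ on $Y$, this is a one-cut formulation without additional variables. In general, additional variables are unavoidable.

**Example 1.** Let $x\in\{0,1\}^{2m}$, and let the follower maximize $y\in\{0,1\}$ subject to $y\le x_{2j-1}+x_{2j}$ for all $j$. The response $\hat y=1$ refutes the $2^m$ points $(x,0)$ with exactly one 1 in each pair. Suppose that two of them differ in the pairs $j$ and $j'$. Replace these pairs by $(0,0),(1,1)$ in the first point and by $(1,1),(0,0)$ in the second. This gives two bilevel feasible points with the same sum. Hence a valid inequality in $(x,y)$ removes at most two of the $2^m$ points, and this one response requires $2^{m-1}$ inequalities.

## 4. A Single-Level Reformulation with One Cut per Response

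By (2), we need a linear test for $s\le t$. We obtain it by comparing binary prefixes modulo small primes.

**Lemma 1.** *Let $0<\varepsilon\le1$ and $q=\lceil5mL^2/\varepsilon\rceil$, and let $\mathcal P$ be the set of primes in $(q,2q]$. For $s,t\in[2^L]^m$, let $\chi(s,t)$ count the triples $(j,k,p)$ with $k\in[L]$ and $p\in\mathcal P$ such that*
$$\lfloor s_j/2^k\rfloor\equiv\lfloor t_j/2^k\rfloor+1\pmod p.$$
*Then $\chi(s,t)\le\varepsilon|\mathcal P|$ if $s\le t$, and $\chi(s,t)\ge|\mathcal P|$ otherwise.*

*Proof.* If $s_j>t_j$, let $k$ be the highest bit in which they differ. The two sides are then equal as integers, so all primes count.

If $s\le t$, each of the $mL$ differences lies between $1$ and $2^L$. It therefore has at most $L\ln2/\ln q$ divisors in $\mathcal P$. Since $|\mathcal P|>q/(3\ln (2q))$ (Finsler 1945), we get $\chi/|\mathcal P|\le(6\ln2)mL^2/q\le\varepsilon$. □

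**Theorem 1.** *Under Assumption 1, Problem (1) has a one-cut formulation with $O(m^3L^5)$ additional variables and constraints. Its cuts are covering inequalities with 0/1 coefficients. The base system and the cut of a given rational response can be computed in polynomial time.*

*Proof.* Apply Lemma 1 with $m+1$ coordinates and $\varepsilon=1/2$. The base system is
$$\begin{aligned}
&(x,y)\in X\times Y,\quad Ax+By\ge a,\quad Cx+Dy\ge b,\\
&\theta f^\top y\in\mathbb Z,\quad\theta\in\{1,\dots,Q\},\quad0\le Q^2f^\top y+o_0-t_0\le1-1/Q,\\
&t_j=(Cx-b)_j+o_j\ \ (j\ge1),\qquad t_j=\textstyle\sum_{i\in[L]}2^i\delta_{ji}\ \ (j\ge0),\\
&1+\textstyle\sum_{i\ge k}2^{i-k}\delta_{ji}=p\,n_{jkp}+\sum_{r\in[p]}r\,z_{jkpr},\qquad\sum_{r\in[p]}z_{jkpr}=1,
\end{aligned}$$
with $\delta$ and $z$ binary and $n$ integer. The last line is imposed for $j=0,\dots,m$, $k\in[L]$, and $p\in\mathcal P$. The product $\theta f^\top y$ is linearized exactly by a binary expansion of $\theta$ and McCormick inequalities. The size is $O(mLq^2)=O(m^3L^5)$.

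The second line makes $y$ a response. For a response, the fractional part of $Q^2f^\top y$ is at most $1-1/Q$, so this line has the unique integer solution $t_0=t_0(y)$. Thus the base system projects onto $\mathcal H$. Moreover, $z_{jkpr}=1$ exactly if $r$ is the residue of $\lfloor t_j/2^k\rfloor+1$ modulo $p$.

The cut of $\hat y$ is
$$\sum_{j,k,p}z_{j,k,p,r(j,k,p)}\ge|\mathcal P|,\qquad r(j,k,p)=\lfloor s_j(\hat y)/2^k\rfloor\bmod p.\tag{4}$$
Its left-hand side equals $\chi(s,t)$. By Lemma 1 and (2), it is violated exactly if $\hat y$ refutes $(x,y)$. □

**Remark 1.** Theorem 1 gives a branch-and-cut method in a fixed variable space. At a node solution that satisfies all integrality conditions, solve the follower's problem. If the optimal response refutes the point, add (4) globally, and otherwise accept the point. There are finitely many distinct cuts and all integer variables are bounded, so the method is finite and exact. No response is generated twice.

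**Remark 2.** Long numbers allow for much smaller formulations. The inequality $\sum_{j=0}^m(m+2)^{s_j-t_j}\ge m+2$ also fails exactly if $s\le t$. It is linear in the quantities $(m+2)^{-t_j}$. Each of these is a product of $L$ factors selected by the bits $\delta_{ji}$, and can be linearized with $O(L)$ variables. This yields a one-cut formulation with $O(mL)$ additional variables, whose coefficients have about $K\log(m+2)$ bits.

## 5. Low-Rank Matrices that Are Bounded on Feasible Pairs

From now on, we reuse the letters of Problem (1). The symbols $c$ and $C$ denote positive absolute constants, logarithms are natural, and $\|\cdot\|_*$ is the trace norm. A pair $(s,t)$ is *feasible* if $s\le t$.

The argument compares two estimates. On a box of feasible pairs, boundedness forces a typical coordinate to contribute little (Lemma 5). Along one coordinate, a jump at the boundary of feasibility forces a large contribution, unless the entries are huge (Lemma 6).

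We write $u=\sum_ku^{=k}$ for the Hoeffding decomposition of a function on a finite product probability space. Its terms are orthogonal. If each coordinate is kept with weight $\lambda$ and resampled with weight $1-\lambda$, the resulting average is $\sum_k\lambda^ku^{=k}$. This polynomial identity also holds for $\lambda<0$.

### 5.1. Three Tools

**Lemma 2.** *Let $P$ be a real polynomial whose coefficients are at most $M\ge3$ in absolute value. If $|P|\le1$ on an interval $I\subseteq[-1/2,1/2]$ of length $1/2$, then $|P'|\le C\log^2M$ on $I$.*

*Proof.* Truncate $P$ at a degree $O(\log M)$ for which the tail and its derivative are bounded by $1$ on $I$. Apply Markov's inequality for polynomials to the truncation. □

The next lemma is the reweighting of Cohen et al. (2015). We include a short proof.

**Lemma 3.** *Let $\xi_0$ be a random vector in $\mathbb R^N$ on a finite probability space. Let $0<\kappa\le1$ and $\Lambda=N/\kappa$. There is a random weight $\omega\in[0,1]$ with $\Pr[\omega<1]\le\kappa$ such that $\xi=\omega\xi_0$ satisfies*
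$$\xi\xi^\top\preceq\Lambda\,\mathbb E\,\xi\xi^\top\quad\text{at every point.}\tag{5}$$

*Proof.* Fix $\delta>0$. For weights $w\in(0,1]$, put $\Sigma=\delta I+\mathbb E\,w\xi_0\xi_0^\top$. The function $\log\det\Sigma-\Lambda\,\mathbb E\log w$ has a minimizer. There, $w\xi_0^\top\Sigma^{-1}\xi_0\le\Lambda$, with equality where $w<1$. The left-hand side has mean at most $N$, so $\Pr[w<1]\le\kappa$. Also, $w\xi_0\xi_0^\top\preceq\Lambda\Sigma$. Let $\delta\to0$ along a subsequence on which $w$ converges, and put $\omega=\sqrt w$. □

The third tool is the source of the exponent 3.

**Lemma 4.** *Let $\xi(a)$ and $\eta(b)$ be random vectors, on finite probability spaces, in a finite-dimensional normed space and its dual. Suppose that both satisfy (5) with $\Lambda\ge m$. With independent samples $a_i,b_i$ and independent standard Gaussians $\gamma_i$, let*
$$\alpha^2=\mathbb E\Big\|\sum_{i=1}^m\gamma_i\xi(a_i)\Big\|^2,\qquad\alpha'^2=\mathbb E\Big\|\sum_{i=1}^m\gamma_i\eta(b_i)\Big\|^2.$$
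*Then the operator between the two $L_2$ spaces with kernel $H(a,b)=\langle\xi(a),\eta(b)\rangle$ satisfies*
$$\|H\|_*\le C\log(3m)\,\alpha\alpha'\sqrt{\Lambda/m^3}.$$

*Proof.* For $m$-tuples $\mathbf a,\mathbf b$, let $H_{\mathbf{ab}}=(H(a_i,b_k))_{i,k}$. Define $\alpha(\mathbf a)$ and $\alpha'(\mathbf b)$ as above, but averaging over $\gamma$ only. Choose an orthogonal matrix $O$ with $\langle O,H_{\mathbf{ab}}\rangle=\|H_{\mathbf{ab}}\|_*$ and put $\gamma'=O^\top\gamma$. Then
$$\|H_{\mathbf{ab}}\|_*=\mathbb E_\gamma\Big\langle\sum_i\gamma_i\xi(a_i),\sum_k\gamma'_k\eta(b_k)\Big\rangle\le\alpha(\mathbf a)\alpha'(\mathbf b).\tag{6}$$

Take a singular value decomposition $H=\sum_i\sigma_i\phi_i(a)\psi_i(b)$ with $\sigma_i>0$, and let $Z=\sum_i\phi_i(a)\psi_i(b)$. Then $\|H\|_*=\mathbb E[ZH]$, and $Z$ has operator norm at most $1$. The $\phi_i$ are orthonormal linear functions of $\xi$, so (5) gives
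$$\mathbb E_bZ(a,b)^2=\sum_i\phi_i(a)^2\le\Lambda.$$
The same holds for columns. Split $Z=Z'+Z''$, where $Z''$ contains the entries larger than $\sqrt{m\Lambda}$ in absolute value. Put $\rho=\sqrt{\Lambda/m}\ge1$.

*Large entries.* All row and column means of $|Z''|$ are at most $\rho$. Hence the measure with density $|Z''|/\rho$ is dominated by a coupling of the laws of $a$ and $b$. Draw $m$ independent pairs from this coupling. The trace norm bounds the sum of the absolute diagonal entries, so (6) and the Cauchy–Schwarz inequality give
$$\mathbb E|Z''H|\le\rho\,\alpha\alpha'/m.$$

*Small entries.* By Schur's test, $Z'$ has operator norm at most $1+\rho\le2\rho$. For independent Euclidean random vectors $z_1,\dots,z_m$, we have
$$\mathbb E\Big\|\sum_i z_iz_i^\top\Big\|\le2\Big\|\sum_i\mathbb Ez_iz_i^\top\Big\|+C\log(3m)\,\mathbb E\max_i|z_i|^2.\tag{7}$$
This follows by symmetrization from the lemma of Rudelson (1999), applied in the span of the vectors. That lemma bounds the mean of $\|\sum_i\pm z_iz_i^\top\|$ over random signs by $C\sqrt{\log (3m)}\,\max_i|z_i|\,\|\sum_iz_iz_i^\top\|^{1/2}$.

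Now let $\mathbf a$ and $\mathbf b$ be independent. Applying (7) to the vectors $Z'(a_i,\cdot)\in L_2$ shows that their Gram matrix has expected norm at most $C\Lambda\log(3m)$. Given $\mathbf a$, this Gram matrix is the second-moment matrix of each of the independent columns $w_k$ of $Z'_{\mathbf{ab}}$.

Given $b_k$, the quantity $|w_k|^2/(m\Lambda)$ is a sum of independent variables in $[0,1]$ with total mean at most $1$. Its exponential moment is thus at most $e^2$, and $\mathbb E\max_k|w_k|^2\le m\Lambda(2+\log m)$. A second use of (7) gives $\mathbb E\|Z'_{\mathbf{ab}}\|^2\le Cm\Lambda\log^2(3m)$. By (6) and independence,
$$m^2\,\mathbb E[Z'H]=\mathbb E\langle Z'_{\mathbf{ab}},H_{\mathbf{ab}}\rangle\le C\sqrt{m\Lambda}\,\log(3m)\,\alpha\alpha'.$$
Adding the two parts proves the claim. □

### 5.2. Boxes and Windows

For a matrix $F$ on $S\times T$, let $F^\circ$ arise by subtracting the row and column means and adding the overall mean. Define
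$$\operatorname{cost}(F)=\min_{S'\subseteq S,\ T'\subseteq T}\ \frac{|S\setminus S'|}{|S|}+\frac{|T\setminus T'|}{|T|}+\frac{\|F^\circ_{S'T'}\|_*}{\sqrt{|S||T|}}.$$

**Lemma 5.** *Let $G$ be a matrix on $\prod_{j=1}^mS_j\times\prod_{j=1}^mT_j$ with $|G|\le\varepsilon$ and rank at most $N$, where $N\ge\max\{m,3\}$. Let $G_j$ be the matrix on $S_j\times T_j$ obtained by averaging over all other coordinates. Then, for $0<\kappa\le1$,*
$$\frac1m\sum_j\operatorname{cost}(G_j)\le2\kappa+C\varepsilon\log^8N\sqrt{\frac N{\kappa m^3}}.$$

*Proof.* Take a rank factorization $G(s,t)=\langle u(s),v(t)\rangle$. Use the norm whose unit ball is the convex hull of the vectors $\pm u(s)$. Then $\|u\|\le1$, and $\|v\|\le\varepsilon$ in the dual norm.

By John's theorem, the norm is within a factor $\sqrt N$ of a Euclidean one, so $\|u^{=k}\|_{L_2}\le\sqrt N$. By convexity, $\|\sum_k\lambda^ku^{=k}\|_{L_2}\le1$ for $\lambda\in[0,1]$. Compose with a norming functional of $u^{=1}$ and apply Lemma 2 at $\lambda=0$. This gives $\|u^{=1}\|_{L_2}\le C\log^2N$, and likewise $\|v^{=1}\|_{L_2}\le C\varepsilon\log^2N$.

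Write $u^{=1}=\sum_ju_j(s_j)$ and $v^{=1}=\sum_jv_j(t_j)$. Then $G_j^\circ=\langle u_j,v_j\rangle$. Let $\xi_0=u_J(a)$ for uniform $J$ and uniform $a\in S_J$. Define $\eta_0$ in the same way.

A partial sum of the $u_j(s_j)$ is a conditional expectation of $u^{=1}$. By convexity, every combination of these terms with coefficients in $[-1,1]$ thus has $L_2$ norm at most $2\|u^{=1}\|_{L_2}$. Given $m$ samples of $J$ with largest multiplicity $M$, split them into $M$ classes without repetitions. Since $\mathbb EM^2\le C\log^2(3m)$ and $\mathbb E\max_i\gamma_i^2\le C\log(3m)$, the quantities in Lemma 4 satisfy
$$\alpha\le C\log^{7/2}N,\qquad\alpha'\le C\varepsilon\log^{7/2}N.$$

Reweight $\xi_0$ and $\eta_0$ by Lemma 3. By the contraction principle for Gaussian sums, $\alpha$ and $\alpha'$ do not increase. Lemma 4 then bounds $\|H\|_*$ by the second term of the claim.

Let $S_j'$ and $T_j'$ be the points of weight $1$. In orthonormal coordinates, the matrices $(G_j^\circ)_{S_j'T_j'}/(m\sqrt{|S_j||T_j|})$ are blocks of $H$ on disjoint rows and columns. Their trace norms therefore sum to at most $\|H\|_*$. The deleted fractions average to at most $2\kappa$. □

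Now let $n=2^d\ge4$. We draw a random *window* $(S,T)$ by choosing a level $i\in\{1,\dots,d\}$ and then a dyadic interval of length $2^i$ in $[n]$, both uniformly.

- For $i\ge2$, the sets $S$ and $T$ are the left and right half of the interval.
- For $i=1$ and the interval $\{2k,2k+1\}$, we put $S=\{2k,2k+1\}$ and $T=\{2k+1\}$.

All pairs in $S\times T$ are feasible. For a matrix $A$ on $[n]\times[n]$ and $k,k'\in[n/2]$, let
$$(\partial A)_{kk'}=A_{2k,2k'}-A_{2k,2k'+1}-A_{2k+1,2k'}+A_{2k+1,2k'+1}.$$
Exactly one of the four pairs in $(\partial A)_{kk}$ is infeasible.

**Lemma 6.** *If $A$ has rank at most $N$ and $|A|\le R$, then, for uniform $k\in[n/2]$ and a random window,*
$$\mathbb E\min\{1,|(\partial A)_{kk}|\}\le\frac{3N\log(1+2nR)}n+3d\,\mathbb E\operatorname{cost}(A_{ST}).$$

*Proof.* For every window of level at least two, choose sets attaining its cost. Let $\delta$ be the total number of deleted indices and $\tau$ the sum of the unnormalized trace norms. Such a window has probability $2|S|/(nd)$, so
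$$\delta+\tau\le\tfrac12nd\,\mathbb E\operatorname{cost}(A_{ST}).$$
Remove row and column $k$ from $\partial A$ whenever $2k$ or $2k+1$ was deleted in some window. Call the result $B$.

Each pair $k<k'$ lies in exactly one of these windows, and centering does not change second differences. Taking differences of disjoint pairs is an operator of norm $\sqrt2$. Hence the strictly upper triangular part $U$ of $B$ has $\|U\|_*\le2\tau$.

Let $\Psi(B)=\sum_i\log(1+\sigma_i(B))$, where the $\sigma_i$ are the singular values. We use two standard facts (Bhatia 1997). By Weyl's inequalities, $\Psi$ of a triangular matrix is at least the corresponding sum over its absolute diagonal entries. By Mirsky's inequality, $\Psi$ is 1-Lipschitz in the trace norm. Therefore,
$$\sum_k\log(1+|B_{kk}|)\le\Psi(B-U)\le\Psi(B)+2\tau\le N\log(1+2nR)+2\tau.$$
Use $\log(1+x)\ge(\log2)\min\{1,x\}$, add at most $\delta$ for the removed indices, and divide by $n/2$. □

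A *random section* $A$ of a matrix $G$ on $[n]^m\times[n]^m$ is obtained as follows. Choose a coordinate $j$ uniformly, draw independent windows for all other coordinates, and average $G$ over them. The rank of $A$ is at most that of $G$. We put
$$\operatorname{jump}(G)=\mathbb E\min\{1,|(\partial A)_{kk}|\}.$$

**Proposition 2.** *Let $G$ have rank at most $N$, where $N\ge\max\{m,3\}$. Suppose that $|G|\le R$ everywhere for some $R\ge2$, that $|G|\le\varepsilon$ on feasible pairs, and that $\operatorname{jump}(G)\ge1/3200$. Then*
$$N\ge c\min\Big\{\frac n{\log(nR)},\ \frac{m^3}{\varepsilon^2\log^{19}n}\Big\}.$$

*Proof.* A section does not depend on a window in its own coordinate. Apply Lemma 6 to each section and Lemma 5 to each product of $m$ windows. Averaging gives
$$\frac1{3200}\le\frac{3N\log(1+2nR)}n+6d\kappa+Cd\,\varepsilon\log^8N\sqrt{\frac N{\kappa m^3}}.$$
Choose $\kappa=c/d$ so that the middle term is a third of the left-hand side. If the first term is at least this large, the first bound holds. Otherwise $N\le n$, and the last term is at least this large, which gives the second bound. □

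## 6. The Number of Dantzig–Wolfe Multipliers

We first apply Proposition 2 to reformulations of the same shape as the one for interdiction problems. Follower costs are scaled to $[0,1]$, so gaps are relative to $u-\ell$.

**Definition 2.** A *scheme with $N$ multipliers* consists of a map $\sigma\colon[K]^m\to\mathbb R^N$ and nonempty compact sets $\Lambda(t)\subset\mathbb R^N$ for $t\in[K]^m$. For a finite set $\mathcal Y\subset[K]^m\times[0,1]$ of columns, let
$$\begin{aligned}
\varphi(t)&=\min\{\gamma\colon(s,\gamma)\in\mathcal Y,\ s\le t\},\\
\psi(t)&=\max\{\pi\colon\lambda\in\Lambda(t),\ \pi\le\gamma+\lambda^\top\sigma(s)\text{ for all }(s,\gamma)\in\mathcal Y\}.
\end{aligned}$$
The scheme has *gap* $\varepsilon$ if $\varphi(t)\le\psi(t)\le\varphi(t)+\varepsilon$ for all $\mathcal Y$ and $t$ with $\varphi(t)<\infty$. Its *height* is the largest value of $|\lambda^\top\sigma(s)|$.

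For $K=2$, the interdiction reformulation is the scheme with $\sigma(s)=(s,1)$ and $\Lambda(t)=\{(\lambda,-\lambda^\top t)\colon0\le\lambda\le1\}$. Its gap is zero. Quantifying over all $\mathcal Y$ prevents a scheme from storing the value function in $\Lambda(t)$. For integer follower costs, any gap below $1/(u-\ell)$ gives an exact reformulation.

**Theorem 2.** *Let $K=2^L\ge2$ and $0<\varepsilon\le1/3$.*

(i) *The least number of multipliers of a scheme with gap zero is $m(K-1)$.*

(ii) *There is a scheme with gap $\varepsilon$, height at most $mL$, and $O(m^3L^5/\varepsilon^2)$ multipliers.*

(iii) *Let $R\ge2$ and $\Gamma=m\varepsilon^{-1}\log_2R$. If $K\ge\Gamma^4$, then every scheme with gap $\varepsilon$ and height at most $R$ has at least $c\,m^3/(\varepsilon^2\log^{19}\Gamma)$ multipliers.*

*Proof.* Consider a scheme with gap $\varepsilon\ge0$ and fix $t$. Give cost $1$ to all $s\le t$ and cost $0$ to all other $s$. Then $\psi(t)\ge1$. Let $\lambda(t)$ attain this value and put $G(s,t)=\lambda(t)^\top\sigma(s)$. Testing also the sets $\mathcal Y=\{(s,0)\}$ with $s\le t$, we obtain
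$$0\le G\le\varepsilon\ \text{ on feasible pairs},\qquad G\ge1\ \text{ on all other pairs}.\tag{8}$$
Conversely, a factorization of a matrix with (8) is a scheme with gap $\varepsilon$ in which each $\Lambda(t)$ is a singleton.

(i) Take a maximal chain $z^0\le z^1\le\dots\le z^{m(K-1)}$ of distinct points in $[K]^m$. For $\varepsilon=0$, the matrix $(G(z^i,z^{k-1}))_{i,k\ge1}$ is triangular with a nonzero diagonal. This gives the lower bound. The number of coordinates with $s_j>t_j$ satisfies (8) and has rank at most $m(K-1)$.

(ii) Take $G=\chi/|\mathcal P|$ from Lemma 1, factored over the indices $(j,k,p,r)$ as in (4).

(iii) The vectors $(G(e_j,t)-1/2)_j$ with $t\in\{0,1\}^m$ meet all open orthants and thus span $\mathbb R^m$. Hence $3N\ge\max\{m,3\}$. Restrict $G$ to $[n]^m$, where $n$ is the power of two in $(\Gamma^4/2,\Gamma^4]$. By (8), every section satisfies $(\partial A)_{kk}\le2\varepsilon-1\le-1/3$. Apply Proposition 2 with the rank bound $3N$, and note that $n/\log(nR)\ge c\,\Gamma^3$. □

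## 7. A Lower Bound for All One-Cut Formulations

An arbitrary one-cut formulation prescribes only the signs of a matrix. Its violations can differ by exponential factors, so Proposition 2 does not apply directly. We now restore boundedness at the price of a polylogarithmic factor in the number of coordinates.

The idea is to choose most coordinates so that a smoothed violation is as large as possible. By low rank, a small random change then loses little. By maximality, no change gains much.

**Proposition 3.** *There is an absolute constant $C_0$ for which the following holds. Let $N\ge3$, $h=\lceil C_0\log^5N\rceil$, and $m=40h^2m'$. Let $G$ be a matrix on $[n]^m\times[n]^m$ of rank at most $N$, with entries in $[1,R]$ on feasible pairs and in $[-R,0]$ elsewhere. Let $\mathcal D$ be a distribution on the feasible pairs of $[n]^{m'}\times[n]^{m'}$.*

*Then there is a matrix $G'$ on $[n]^{m'}\times[n]^{m'}$ of rank at most $N$, with entries in $[0,1]$ on feasible pairs and in $[-N^2R^2,0]$ elsewhere, such that $\mathbb E_{\mathcal D}G'\ge1/1600$.*

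*Proof.* Divide the coordinates into $h$ *slots*, each consisting of $40h$ groups of $m'$ coordinates. Draw a pair of *items* for a slot as follows. Choose one group uniformly and fill it with $(s,t)\sim\mathcal D$. Fill all other groups with $0$ in the row item and with $n-1$ in the column item.

Call this distribution $\tilde{\mathcal D}$ and its marginals $\mu$ and $\nu$. We only use items in their supports. Items from different groups form a feasible pair. Hence a fixed item is infeasible with a random item of the other side with probability at most $1/(40h)$.

*Step 1: Scaling.* Let $\mathcal D^*$ maximize $\mathbb E\log G$ over all couplings of $\mu^h$ and $\nu^h$ that are supported on feasible pairs. One such coupling is $\tilde{\mathcal D}^h$. Linear programming duality gives positive row and column factors $p,q$ with $p(a)q(b)G(a,b)\le1$ on feasible pairs and equality on the support of $\mathcal D^*$.

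For any $(a,b)$, some $(a',b')$ in this support makes both $(a,b')$ and $(a',b)$ feasible. Thus
$$p(a)q(b)=\frac{p(a)q(b')\cdot p(a')q(b)}{p(a')q(b')}\le R.$$
After scaling, we therefore have $|G|\le R^2$ everywhere, $0<G\le1$ on feasible pairs, and $G=1$ on the support of $\mathcal D^*$. Write $G(a,b)=\langle u(a),v(b)\rangle$ in $\mathbb R^N$.

*Step 2: An extremal coupling.* An *$r$-list* has $r$ items in each slot, and a *transversal* selects one of them per slot. A row list and a column list are *compatible* if all pairs of their transversals are feasible.

For a row list $\mathbf x$, let $\Sigma_{\mathbf x}$ be the average of $uu^\top$ over its transversals. On the range of $\Sigma_{\mathbf x}$, put $|z|_{\mathbf x}^2=z^\top\Sigma_{\mathbf x}^{+}z$. This norm does not depend on the order within the slots, and $|u|^2_{\mathbf x}$ averages to at most $N$. Define the same objects for a column list $\mathbf y$. For $z$ and $z'$ in the respective ranges,
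$$\langle z,z'\rangle^2\le|z|_{\mathbf x}^2\,|z'|_{\mathbf y}^2\,\operatorname{tr}(\Sigma_{\mathbf x}\Sigma_{\mathbf y}),\tag{9}$$
where the trace is the average of $G^2$ over all pairs of transversals.

For 2-lists, let $\bar G(\mathbf x,\mathbf y)$ be the average of $G$ over all pairs of transversals if the lists are compatible, and $0$ otherwise. Define $F\ge0$ by
$$F^2=\max\ \mathbb E\,\bar G(\mathbf x,\mathbf y)^2,$$
where the maximum is over all couplings of $\mathbf x\sim\mu^{2h}$ and $\mathbf y\sim\nu^{2h}$.

To bound $F$ from below, form lists from two independent draws $(a,b)$ and $(a',b')$ from $\mathcal D^*$. They are incompatible with probability at most $1/20$. By symmetry within the slots, $|u(a)|^2_{\mathbf x}$ and $|v(b)|^2_{\mathbf y}$ have mean at most $N$. So, with probability at least $1/4$, both are at most $4N$ and the lists are compatible. In this case, $G(a,b)=1$ and (9) give $\bar G\ge1/(16N^2)$. Hence
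$$F\ge1/(32N^2).$$

*Step 3: New items lose little.* Draw $(\mathbf x,\mathbf y)$ from a maximizing coupling. Independently add to each slot a new pair from $\tilde{\mathcal D}$. Let $\mathcal E$ be the event that the resulting 3-lists are compatible.

Let $G_\tau$ be the average of $G$ when, independently in each slot and on each side, the new item is selected with probability $\tau$ and each old item with probability $(1-\tau)/2$. Put
$$P(\tau)=\mathbb E[\bar G(\mathbf x,\mathbf y)\,G_\tau\,1_{\mathcal E}].$$
Given compatible 2-lists, $\mathcal E$ fails with probability at most $1/10$. Thus $P(0)\ge0.9F^2$.

Let $\tau\le1/3$. In each slot and on each side, overwrite a random old item by the new one with probability $2\tau$. The resulting 2-lists $(\tilde{\mathbf x},\tilde{\mathbf y})$ are again a coupling of $\mu^{2h}$ and $\nu^{2h}$. On $\mathcal E$, the conditional mean of $\bar G(\tilde{\mathbf x},\tilde{\mathbf y})$ given the 3-lists is $G_\tau$. The definition of $F$ and the Cauchy–Schwarz inequality yield $0\le P(\tau)\le F^2$.

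Put $\lambda=(3\tau-1)/2\in[-1/2,0]$. Regard $u$ as a function of the transversal in $\{1,2,3\}^h$, with the uniform measure. Its average under the above selection is $\sum_k\lambda^ku^{=k}(3,\dots,3)$. All row items are independent and identically distributed. By symmetry and orthogonality,
$$\mathbb E\sum_k|u^{=k}(3,\dots,3)|^2\le N$$
in the norm of the row 3-list. The same holds for $v$. On $\mathcal E$, the trace in (9) is at most $1$. Hence all coefficients of $P$, as a polynomial in $\lambda$, are at most $N$ in absolute value.

Lemma 2, applied to $P/F^2$, now gives $P(\tau)\ge0.8F^2$ for $\tau=c/\log^2N$. We fix this $\tau$.

*Step 4: Isolating one slot.* Let $G^i_\tau$ be the average $G_\tau$ conditioned on both sides selecting the new item in slot $i$. The number of slots in which this happens is binomial with mean $h\tau^2$. It falls below half its mean with probability at most $e^{-h\tau^2/8}$, which is at most $F^2/10$ for large $C_0$. On $\mathcal E$, all averaged entries lie in $[0,1]$, so
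$$\frac1h\sum_iG^i_\tau\ge\frac12\Big(G_\tau-\frac{F^2}{10}\Big).$$
Thus some slot $i$ satisfies $\mathbb E[\bar G\,G^i_\tau1_{\mathcal E}]\ge F^2/3$.

Let $\zeta$ comprise $\mathbf x$, $\mathbf y$, and the new items outside slot $i$. Regard $G^i_\tau$ as a matrix indexed by the two new items in slot $i$. Set an entry to zero if, in some slot, a pair of items other than the indexing pair is infeasible. This only zeroes whole rows and columns. The resulting matrix $G_\zeta$ has rank at most $N$. It is nonnegative on feasible pairs and nonpositive elsewhere. Let
$$e_\zeta=\mathbb E_{\tilde{\mathcal D}}G_\zeta,\qquad o_\zeta=\max\ \mathbb E\,(G_\zeta^+)^2,$$
where $G_\zeta^+$ is the entrywise positive part and the maximum is over all couplings of $\mu$ and $\nu$. We have $\mathbb E[\bar Ge_\zeta]\ge F^2/3$, and so $\mathbb Ee_\zeta^2\ge F^2/9$.

Given $\zeta$, now draw the new pair of slot $i$ from a coupling that attains $o_\zeta$. Let it overwrite the second old items of this slot, and treat the other slots as in Step 3. Each of the two new items, taken alone, is independent of $\zeta$. Hence we again obtain a coupling of $\mu^{2h}$ and $\nu^{2h}$. The conditional mean of its $\bar G$ is at least $G_\zeta^+/4$. It follows that $\mathbb Eo_\zeta\le16F^2$.

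*Step 5: Truncation.* The last two bounds give $\mathbb E[e_\zeta^2-o_\zeta/400]\ge F^2/16$. We can therefore fix $\zeta$ with $e_\zeta\ge F/4$ and $o_\zeta\le400e_\zeta^2$.

Every coupling gives mass at most $1/1600$ to the entries above $800e_\zeta$. By the max-flow min-cut theorem, these entries are covered by rows and columns of total measure at most $1/1600$. Set these rows and columns to zero. This lowers $\mathbb E_{\tilde{\mathcal D}}G_\zeta$ by at most $\sqrt{o_\zeta/1600}\le e_\zeta/2$.

After division by $800e_\zeta$, all entries lie in $[-N^2R^2,1]$ and the mean is at least $1/1600$. Restrict to a group whose conditional mean is at least this large, and extend by zero rows and columns outside the supports. □

The hard instance is the simplest one in which all comparisons occur:
$$X=[K]^m,\qquad Y=\{0,1\}\times[K]^m,\qquad\text{follower: }\min\{y_0\colon(y_0,y')\in Y,\ y'\le x\}.\tag{10}$$
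It has no coupling constraints, and the leader's objective is arbitrary.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all $m,\beta\ge1$ and $K\ge(2m\beta)^C$. Every one-cut formulation of (10) whose coefficients and right-hand sides are rationals of encoding length at most $\beta$ has at least*
$$c\,m^3/\log^{49}(2m\beta)$$
*variables.*

*Proof.* Suppose that there are $N-1\le m^3$ variables. They include $x$ and $y$, so $N\ge\max\{m,3\}$. Let $y^\circ=(1,0)$. The response $(0,s)$ refutes $(t,y^\circ)$ exactly if $s\le t$.

By Definition 1, the point $(t,y^\circ)$ extends to a solution $v(t)$ of the base system that satisfies the cuts of all $(0,s)$ with $s\not\le t$. A feasible mixed-integer linear system has a solution whose encoding length is polynomial in the number of variables and the length of the longest coefficient (Conforti et al. 2014, Section 4.8). For $t\in[n]^m$, we may thus choose $v(t)$ of encoding length $(N\beta\log n)^{O(1)}$. Again by Definition 1, $v(t)$ violates the cut of each $(0,s)$ with $s\le t$.

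Let $G(s,t)$ be the signed violation of the cut of $(0,s)$ at $v(t)$. This matrix has rank at most $N$. After multiplication by a constant, its entries satisfy the hypothesis of Proposition 3 with $\log R\le(N\beta\log n)^{O(1)}$. We can therefore choose a power of two $n\le(2m\beta)^C$ with $n/\log(nN^2R^2)\ge m^3$.

Put $m'=\lfloor m/(40h^2)\rfloor$ and fix the surplus coordinates to zero. Recall that $d=\log_2n$. If $m'<3200^2d$, then $m\le C\log^{11}(2m\beta)$ and the claim is trivial. We assume the opposite.

Define $\mathcal D$ as follows. A uniformly chosen coordinate receives the pair $(2k,2k)$ with $k\in[n/2]$ uniform. Every other coordinate receives a uniform pair from an independent random window. Let $G'$ be given by Proposition 3, and let $A$ be a random section of $G'$. Then $\mathbb EA_{2k,2k}\ge1/1600$.

Put $\Delta=A_{2k,2k+1}-A_{2k+1,2k+1}$. Since $A_{2k+1,2k}\le0$ and $A_{2k,2k}\le1$,
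$$\min\{1,|(\partial A)_{kk}|\}\ge A_{2k,2k}-|\Delta|.$$
To bound $\Delta$, draw windows in all $m'$ coordinates. On their product, the row mean of $G'$ lies in $[0,1]$, so it has variance at most $1/4$. In a coordinate with a window of level one, its first-order Hoeffding component has variance $\Delta^2/4$. These components are orthogonal, and level one has probability $1/d$. Thus $(m'/d)\,\mathbb E\Delta^2\le1$, and
$$\operatorname{jump}(G')\ge\frac1{1600}-\sqrt{d/m'}\ge\frac1{3200}.$$
Proposition 2 with $\varepsilon=1$ yields $N\ge c\,m'^3/\log^{19}n$. Since $m'\ge c\,m/\log^{10}(2m\beta)$, the theorem follows. □

**Remark 3.** Fix $a\ge1$, and let $K$ be a sufficiently large fixed power of $m$. For (10), Theorem 1 uses $O(m^3\log^5m)$ variables and coefficients with $O(\log m)$ bits. Hence the least number of variables of a one-cut formulation with $m^a$-bit coefficients is $m^{3\pm o(1)}$. Instance (10) is trivial as an optimization problem. The bound measures the cost of giving every response its own cut, and it does not apply to formulations without this property.

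## 8. Conclusion

One constraint per follower response is not special to interdiction. Every bounded mixed-integer linear bilevel problem with integer linking variables has such a formulation in a space of polynomial dimension. With coefficients of polynomial length and sufficiently many activity values, the worst-case dimension is cubic in the number of linking constraints, up to factors polynomial in $L$ and $\log m$. Under the restrictions of Theorem 2, the same law, divided by the squared gap, holds for the number of Dantzig–Wolfe multipliers.

We have not optimized the logarithmic factors, and the correct dependence on $L$ remains open. Our results concern formulation size and integer points. We make no claim about the strength of the continuous relaxation or about computational performance. For a mixed-integer follower, a response includes its continuous components, so different continuous completions of one integer vector can require different cuts.
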